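# Finite Memory of the Tightest Interval Observer under Random Disturbances of Full Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tightest guaranteed interval estimate of a state depends on the entire measurement record, and the memory it requires can grow without bound. This paper shows that random disturbances can stop this growth. Consider an observable discrete-time linear plant without nonzero invariant zeros, driven by random disturbances of full support in a convex body. The last $T$ samples then give *exactly* the same estimate as the entire record, except with probability exponentially small in $T$. Hence an observer which is tightest on every trajectory needs only bounded expected memory. For polytopic disturbance sets, a fixed observer of minimal error dynamics is exactly tightest with probability at least $1-\varepsilon$ at each large time. A delay line achieves this with $O(\log(1/\varepsilon))$ states, and Lipschitz observers cannot improve this order in general. Exact forgetting is also proved for bounded, instantaneously observable continuous-time plants with output-dependent matrices. The constants depend on the plant and the disturbance law.

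## 1 Introduction

An interval observer encloses the state of a disturbed system between two computable frames [6], and it is useful to the extent that the frames are close. Running many observers in parallel narrows the enclosure at the cost of dimension [3, 11]. Ito [8] showed that many gains can instead act within one observer of fixed dimension, whose error dynamics is the componentwise minimum of the individual ones. This raises the question of whether an observer of limited size can reach the tightest intervals that the measurements allow.

Those intervals form the interval hull of the set of all states consistent with the measurements. An exact recursion for this set has been known since 1968 [14, 18]. Its complexity can increase forever, which is a main reason for using ellipsoids, zonotopes and interval observers. Bako and Andrieu [2] found that even the tightest estimator associated with one fixed gain appears to be infinite dimensional. Cong, Wang and Zhou [5] proved that a finite window of measurements gives a uniformly bounded outer estimate for observable plants. The work closest to the present one is that of Hill, Luo and Schwerdtfeger [7]. They saw no long-term growth of the exact polytope in simulations of a fifth-order plant with random measurements, and they left open whether its complexity ever levels off for higher orders.

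This paper proves that it levels off in every order, under the assumptions in the abstract. There is an open set of short disturbance patterns after each of which all earlier measurements become permanently redundant. An observer can therefore be reinitialized without any loss. Probability enters only in counting how often such patterns occur, so the enclosures remain guaranteed for all admissible disturbances. The paper also characterizes the discrete-time linear plants which forget in this way, and treats the continuous-time plants of [8] under boundedness and observability assumptions.

Observation words which erase the past are known for finite-state hidden Markov models [9, 10]. Disturbances near their bounds are known to shrink parameter sets in identification [1]. The proof here uses parity relations [4] and a convexity argument adapted from Namioka and Asplund [12].

*Notation:* The Euclidean norm is $|\cdot|$, and $[M]_i$ is the $i$-th row of $M$. Inequalities and minima of vectors and matrices are taken entrywise. For a real number $a$, let $a^-=\max\{-a,0\}$. A convex body is a compact convex set with nonempty interior. The vector of ones is $\mathbf 1$.

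## 2 The Tightest Interval Observer

The plant is

$$
x(t+1)=Ax(t)+\beta(y(t),u(t))+B\delta(t),\qquad y(t)=Cx(t)+D\delta(t), \tag{1}
$$

where $t=0,1,\dots$, $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^p$. The signals $y$ and $b(t):=\beta(y(t),u(t))$ are known, and a pair $(y(t),b(t))$ is called a sample. The disturbance $\delta(t)$ belongs to a known convex body $\Delta\subset\mathbb R^d$. The initial state belongs to a known bounded closed box $X_{\rm in}$, possibly a point.

A pair $(x',\delta')$ is *consistent* on a time interval if $\delta'$ takes values in $\Delta$ and the pair satisfies (1) there with the recorded samples. Define

$$
F_t(Z)=\{A\xi+b(t)+B\delta' :\ \xi\in Z,\ \delta'\in\Delta,\ C\xi+D\delta'=y(t)\}.
$$

The set of possible states is given by $X(0)=X_{\rm in}$ and $X(t+1)=F_t(X(t))$. The *tightest frames* are

$$
\overline x^*_i(t)=\max_{\xi\in X(t)}\xi_i,\qquad \underline x^*_i(t)=\min_{\xi\in X(t)}\xi_i .
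$$

No estimator using the samples before $t$ can guarantee smaller intervals. Discarding everything known before time $s$ gives the sets $X_s(s)=\mathbb R^n$ and $X_s(t+1)=F_t(X_s(t))$. Since $F_t$ is monotone,

$$
x(t)\in X(t)\subset X_s(t)\subset X_{s'}(t),\qquad s\le s'\le t. \tag{2}
$$

Two observers are studied. The *resetting observer* starts by storing $X_{\rm in}$ and every sample. At each $t\ge3n$ it tests whether

$$
X_{t-3n}(t)\subset X(t). \tag{3}
$$

If so, it deletes everything except the last $3n$ samples. It outputs the interval hull of the set described by what it stores. Let $m(t)$ be the number of samples stored after the test.

The *observer of minimal error dynamics* is

$$
z(t+1)=\min_{1\le k\le\phi}\{M_kz(t)+L_ky(t)+g_k\}+Rb(t), \tag{4}
$$

where $M_k\ge0$, $M_kR+L_kC=RA$, and $g_k\ge(RB-L_kD)\delta'$ for all $\delta'\in\Delta$. It starts from $z_i(0)=\max_{\xi\in X_{\rm in}}[R]_i\xi$. Its error $\overline e=z-Rx$ obeys

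$$
\overline e(t+1)=\min_k\{M_k\overline e(t)+g_k-(RB-L_kD)\delta(t)\}\ge0 .
$$

Thus (4) is a discrete-time version of the observer of [8] in redundant coordinates. The first $2n$ rows of $R$ are taken to be those of $I$ and $-I$, so $z$ contains an upper and a lower frame. Let $Z(t)=\{\xi:R\xi\le z(t)\}$.

The following assumptions are used.

**(A1)** The pair $(A,C)$ has no nonzero unobservable eigenvalue.

**(A2)** The rank of $\Sigma(\lambda)=\begin{bmatrix}A-\lambda I&B\\C&D\end{bmatrix}$ is the same for all complex $\lambda\ne0$.

**(R)** The disturbance is random. For each nonempty open $U\subset\Delta$ there is $q_U>0$ such that, for all $t$, almost surely
$$\mathbb P\big(\delta(t)\in U\mid\delta(0),\dots,\delta(t-1)\big)\ge q_U .$$

Condition (R) is the meaning of full support in discrete time. The main result is stated next.

**Theorem 1.** *Under (A1) and (A2), the following hold for every input and every $x(0)\in X_{\rm in}$.*

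*(i) There is a nonempty open set $\mathcal O\subset\Delta^{3n}$, depending only on $A,B,C,D,\Delta$, such that*
$$
(\delta(s),\dots,\delta(s+3n-1))\in\mathcal O\ \Rightarrow\ X(t)=X_s(t)\quad\forall t\ge s+3n .
$$

*(ii) Under (R), there is $q\in(0,1)$ such that*
$$
\mathbb P\big(X(t)\ne X_{t-T}(t)\big)\le\varepsilon_T:=(1-q)^{\lfloor T/(3n)\rfloor},\qquad t\ge T\ge0 . \tag{5}
$$

*(iii) The resetting observer outputs the tightest frames at all times for every admissible disturbance. Under (R),*
$$
\mathbb P(m(t)>T)\le\varepsilon_T,\qquad \mathbb E\,m(t)\le 3n/q\qquad\forall t,T.
$$
*If, in addition, $A,B,C,D$ are rational and $\Delta$ is a rational polytope, its expected number of arithmetic operations per step is bounded uniformly in time.*

*(iv) If $\Delta$ is a polytope, then for each $T\ge1$ there is an observer (4) with $X(t)\subset Z(t)$ for all $t$ and $Z(t)\subset X_{t-T}(t)$ for $t\ge T$. Under (R), at each $t\geq T$, with probability at least $1-\varepsilon_T$, one has $Z(t)=X(t)$ and its frames are the tightest ones.*

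*Conversely, suppose that (A1) or (A2) fails, that $X_{\rm in}=\{x(0)\}$, and that $\delta$ stays in the interior of $\Delta$. Then $X(t)\ne X_s(t)$ for all $s\le t$.*

Assumption (A2) is automatic when $B=I$ and $D=0$, as in [8], because $\Sigma(\lambda)$ then has rank $n+\operatorname{rank}C$. It also holds when $B=[B_1\ 0]$, $D=[D_1\ I]$ and $(A,B_1)$ is controllable, which covers the plants of [7]. Neither stability nor positivity of the plant is needed. Condition (R) holds for independent identically distributed disturbances with support $\Delta$. It also holds for an adversary whose choice is replaced by a uniform sample with a fixed positive probability at each step.

The dimension of (4) can be large. A smaller observer is the *delay line* which stores $T\ge n$ samples and outputs the interval hull of $X_{t-T}(t)$. By (5), it is tightest with probability at least $1-\varepsilon$ using $(n+p)T=O(\log(1/\varepsilon))$ states. Section 5 gives a matching lower bound.

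**Remark 2.** If $\Delta$ is a polytope, the number of facets of $X_{t-T}(t)$ has a bound independent of $t$ and of the samples (Section 3.4). By (5), the number of facets of $X(t)$ is bounded in probability uniformly in time. This answers the question of [7] for measurements generated under (R).

**Remark 3.** Using the current measurement $y(t)$ intersects $X(t)$ and $X_s(t)$ with the same set, so their equality is preserved. Also, the proof uses (R) only for $3n$ small balls in the interior of $\Delta$. The disturbance therefore need not come arbitrarily close to its assumed bounds.

## 3 The Idea and Proofs

### 3.1 The Idea: Calm Disturbances Followed by Extreme Ones

Call a pair $(e,\eta)$ *silent* on a time interval if

$$
e(t+1)=Ae(t)+B\eta(t),\qquad 0=Ce(t)+D\eta(t) \tag{6}
$$

for each $t$ in that interval. The consistent pairs are exactly the pairs $(x+e,\delta+\eta)$ with $(e,\eta)$ silent and $\delta+\eta$ valued in $\Delta$.

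The measurements determine certain linear functionals of the disturbance sequence. If the true disturbance nearly maximizes one of them, every consistent disturbance does so too. Ideally this forces every consistent trajectory to pass near the true state at the beginning of that period. Suppose that just before it, the true disturbance was well inside $\Delta$. The unused margin then suffices to connect the true past to each of those trajectories. Older measurements cannot exclude any of them, since they do not exclude the true past.

The difficulty is that the functional may be maximized on a large face, so consistent trajectories need not be close. Lemma 5 shows that, for a suitable functional, each can be replaced by a close one with the same final state.

### 3.2 Proof of Item (i) of Theorem 1

Let $\mathcal S$ be the subspace of final states of silent pairs of length $n$ starting at zero. Let $\mathcal V$ be the subspace of initial states of silent pairs of length $n$. The corresponding subspaces for length $k$ are increasing and decreasing in $k$, respectively, and are constant for $k\ge n$. Let $\mathcal U=\bigcap_{k\geq0}\ker CA^k$.

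We use the following standard facts [16, Chapters 7 and 8]. There is a matrix $K$ with $(A+BK)\mathcal V\subset\mathcal V$ and $(C+DK)\mathcal V=\{0\}$. The matrix $A+BK$ leaves $\mathcal V\cap\mathcal S$ invariant and induces a map $J$ on $\mathcal V/(\mathcal V\cap\mathcal S)$. The eigenvalues of $J$ are exactly the points at which $\Sigma(\lambda)$ has less than its maximal rank. Hence (A2) says that $J$ is nilpotent.

**Lemma 4.** *(a) Under (A1), a silent pair on $[0,n)$ with $\eta=0$ has $e(n)=0$.*

*(b) Under (A2), a silent pair on $[0,2n)$ has $e(n)\in\mathcal S$.*

*Proof.* In (a), $e(0)$ belongs to $\mathcal U$, on which $A$ is nilpotent. In (b), $e(t)\in\mathcal V$ for $t\le n$. For $t<n$, the vector $v=\eta(t)-Ke(t)$ satisfies $Dv=0$. Thus
$$e(t+1)-(A+BK)e(t)=Bv\in\mathcal V\cap\mathcal S .$$
The class of $e(n)$ in the quotient is therefore $J^n$ applied to the class of $e(0)$, which is zero. ∎

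**Lemma 5.** *Let $W$ be a convex body, $\mathcal N$ a subspace and $r>0$. There are a vector $\psi\perp\mathcal N$, a maximizer $\kappa$ of $\psi^Tw$ over $W$, and $\gamma>0$ with the following property. For each $w\in W$ with $\psi^T(\kappa-w)<\gamma$, there is $\nu\in\mathcal N$ such that*
$$
w+\nu\in W,\qquad |w+\nu-\kappa|\le r .
$$

*Proof.* Cover $W$ by finitely many nonempty compact convex subsets of diameter at most $r/2$. Choose a minimal subfamily $W_1,\dots,W_j$ such that
$$W\subset\operatorname{conv}(W_1\cup\dots\cup W_j)+\mathcal N .$$
If $j=1$, take $\psi=0$, any $\kappa\in W_1$ and $\gamma=1$.

Otherwise let $W'=\operatorname{conv}(W_2\cup\dots\cup W_j)$. By minimality, the closed convex set $W'+\mathcal N$ misses a point of $W$. Strict separation gives $\psi\perp\mathcal N$ with
$$a:=\max_{w\in W}\psi^Tw-\max_{w\in W'}\psi^Tw>0 .$$
Each $w\in W$ satisfies $w+\nu=(1-\theta)w_1+\theta w'$ for some $\nu\in\mathcal N$, $w_1\in W_1$, $w'\in W'$ and $\theta\in[0,1]$. It follows that the maximum over $W$ is attained at some $\kappa\in W_1$, and that
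$$
\psi^T(\kappa-w)\ge\theta a,\qquad |w+\nu-\kappa|\le r/2+\theta\operatorname{diam}W .
$$
Take $\gamma=ar/(2\operatorname{diam}W)$. ∎

To prove Item (i), count time from $s$. Divide $[0,3n)$ into the intervals $I_j=[jn,(j+1)n)$, $j=0,1,2$. A superscript $j$ denotes the block of a sequence on $I_j$, regarded as a vector in $\mathbb R^{nd}$. Put $W=\Delta^n$, and choose $\kappa^0$ and $\rho>0$ such that $W$ contains the closed ball of radius $2\rho$ about $\kappa^0$.

There is a constant $c>0$ with two properties.

* **(S1)** Each $\xi\in\mathcal S$ is the final state of a silent pair on $I_0$ with $e(0)=0$ and $|\eta^0|\le c|\xi|$.
* **(S2)** For each silent pair on $I_1$ with $e(n)\in\mathcal S$, there is $v\in\mathcal S\cap\mathcal U$ with $|e(n)-v|\le c|\eta^1|$.

Property (S1) follows by choosing a linear right inverse. For (S2), equation (6) expresses the observability matrix times $e(n)$ as a linear function of $\eta^1$, and the kernel of that matrix on $\mathcal S$ is $\mathcal S\cap\mathcal U$.

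Let $\mathcal L$ be the subspace of all $(\eta^1,\eta^2)$ arising from silent pairs on $I_1\cup I_2$ with $e(n)\in\mathcal S$. Apply Lemma 5 with
$$
\mathcal N=\{\nu:(\nu,0)\in\mathcal L\},\qquad r=\rho/(2c^2),
$$
to obtain $\psi^1,\kappa^1,\gamma$. On $\mathcal L$, the functional $(\psi^1)^T\eta^1$ vanishes whenever $\eta^2=0$, so it is a linear function of $\eta^2$. Hence there is $\psi^2$ such that

$$
(\psi^1)^T\eta^1+(\psi^2)^T\eta^2=0\qquad\forall(\eta^1,\eta^2)\in\mathcal L . \tag{7}
$$

Let $\kappa^2$ maximize $(\psi^2)^Tw$ over $W$. Define $\mathcal O$ as the set of interior points $(\delta^0,\delta^1,\delta^2)$ of $W^3$ satisfying $|\delta^0-\kappa^0|<\rho$, $|\delta^1-\kappa^1|<r$ and

$$
(\psi^1)^T(\kappa^1-\delta^1)+(\psi^2)^T(\kappa^2-\delta^2)<\gamma . \tag{8}
$$

This set is open. It is nonempty because $(\kappa^0,\kappa^1,\kappa^2)$ is a limit of interior points.

Suppose that the true disturbance belongs to $\mathcal O$, and let $(x+e,\delta+\eta)$ be consistent on $[0,3n)$. By Lemma 4(b), $e(n)\in\mathcal S$, so $(\eta^1,\eta^2)\in\mathcal L$. By (7), inequality (8) also holds for $\delta+\eta$. Both of its terms are nonnegative, so the first is less than $\gamma$. Lemma 5 gives $\nu\in\mathcal N$ such that $\tilde\eta^1:=\eta^1+\nu$ satisfies
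$$
\delta^1+\tilde\eta^1\in W,\qquad|\tilde\eta^1|\le2r .
$$

Modify $(e,\eta)$ on $I_1\cup I_2$ in two steps. First add a silent pair which starts in $\mathcal S$ and has disturbance part $(\nu,0)$. Then subtract the silent pair $(A^{t-n}v,0)$, where $v$ is given by (S2) for the sum. By Lemma 4(a), neither step changes the state at time $3n$. The resulting silent pair $(\tilde e,\tilde\eta)$ satisfies
$$
\tilde\eta^2=\eta^2,\qquad\tilde e(3n)=e(3n),\qquad\tilde e(n)\in\mathcal S,\qquad|\tilde e(n)|\le2cr .
$$
By (S1), it extends over $I_0$ with $\tilde e(0)=0$ and $|\tilde\eta^0|\le2c^2r=\rho$. In particular, $\delta^0+\tilde\eta^0\in W$.

Thus $(x+\tilde e,\delta+\tilde\eta)$ is consistent, starts at the true state, and has the same final state as $(x+e,\delta+\eta)$. Return to the original time. Since $x(s)\in X(s)$, this proves $X_s(s+3n)\subset X(s+3n)$. Equality follows from (2), and it persists because both sets obey the same recursion. ∎

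### 3.3 Proof of Items (ii) and (iii) of Theorem 1

The set $\mathcal O$ contains a product of open balls $U_1\times\dots\times U_{3n}$. Choose $q\in(0,1)$ with $q\le\prod_jq_{U_j}$. By (R), each block of $3n$ disturbances belongs to $\mathcal O$ with probability at least $q$, given the earlier disturbances.

The interval $[t-T,t)$ contains $\lfloor T/(3n)\rfloor$ disjoint blocks. With probability at least $1-\varepsilon_T$, one of them, say $[s,s+3n)$, belongs to $\mathcal O$. Then
$$X(t)\subset X_{t-T}(t)\subset X_s(t)=X(t),$$
which proves Item (ii).

Whenever (3) holds, (2) makes it an equality, which persists. The stored data therefore always describe $X(t)$. On the event just considered, the test succeeds at time $s+3n$, so $m(t)\le t-s\le T$. For $t<T$ the bound $m(t)\le T$ is trivial. Summing $\mathbb P(m(t)>T)\le\varepsilon_T$ over $T\ge0$ gives $\mathbb E\,m(t)\le3n/q$.

Now let the matrices and $\Delta$ be rational. By Lemma 4(a), the final state of a silent pair of length at least $n$ is a linear function of $\eta$. Hence $X_{t-3n}(t)$ is a bounded polytope with a description of fixed size, and its vertices can be listed in a bounded number of operations. Testing them for membership in $X(t)$ and computing the frames takes a bounded number of linear programs. Each has $O(m(t-1)+1)$ variables and constraints, with matrix entries from a fixed finite set of rationals.

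A linear program with a rational constraint matrix can be solved in a number of arithmetic operations polynomial in the bit size of that matrix alone [15, 17]. The tail estimate bounds every moment of $m(t)$ uniformly in $t$, which completes the proof. ∎

### 3.4 Proof of Item (iv) of Theorem 1

Fourier–Motzkin elimination gives $X_s(s+j)=\{\xi:H_j\xi\le h_j\}$, where $H_j$ is a fixed matrix and only $h_j$ depends on the samples. Let $R$ consist of the rows of $I,-I,H_1,\dots,H_T$. As in the template method [13], define

$$
z_i(t+1)=\max\{[R]_i\xi:\xi\in F_t(Z(t))\}. \tag{9}
$$

Then $F_t(Z(t))\subset Z(t+1)$. Hence $X(t)\subset Z(t)$ by induction, and each bound $z_i(t)$ is attained on $Z(t)$.

Suppose that $Z(s+j-1)\subset X_s(s+j-1)$ with $1\le j\le T$, as is true for $j=1$. Then $F_{s+j-1}(Z(s+j-1))\subset X_s(s+j)$. Since $R$ contains the rows of $H_j$, (9) gives $Z(s+j)\subset X_s(s+j)$. Therefore $Z(t)\subset X_{t-T}(t)$, and the probability claim follows from (5).

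It remains to write (9) in the form (4). Let $\Delta=\{\delta':G\delta'\le h\}$. The program (9) is feasible and bounded. By duality, $z_i(t+1)-[R]_ib(t)$ is the minimum of $\mu z(t)+\ell y(t)+\sigma h$ over row vectors satisfying
$$
\mu\ge0,\quad\sigma\ge0,\quad\mu R+\ell C=[R]_iA,\quad\sigma G+\ell D=[R]_iB .
$$
This polyhedron is independent of $t$. The minimum is attained on the whole of one of its finitely many minimal faces, so it suffices to keep one point from each. Repeat points to obtain the same number $\phi$ for all $i$. Using $\mu,\ell,\sigma h$ as the $i$-th rows of $M_k,L_k,g_k$ gives (4) with the required properties. ∎

The same duality shows that, for polytopic $\Delta$, the frames of the delay line are minima or maxima of finitely many affine functions of its state. In particular, they are Lipschitz.

### 3.5 Proof of the Converse

If (A1) fails, there is $v\in\mathcal U$ with $A^kv\ne0$ for all $k$. Then $X_s(t)$ contains the line $x(t)+\mathbb RA^{t-s}v$, whereas $X(t)$ is bounded.

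If (A2) fails, $J$ is not nilpotent. Hence there is $v\in\mathcal V$ such that $e(t)=(A+BK)^tv\notin\mathcal S$ for all $t$. The pair $(e,Ke)$ is silent. Since $\delta$ stays in the interior of $\Delta$, we have $x(t)+\alpha e(t)\in X_s(t)$ for small $\alpha>0$. On the other hand, $X_{\rm in}=\{x(0)\}$ implies $X(t)\subset x(t)+\mathcal S$. ∎

## 4 Relaxing the Constant Matrix Assumption in Continuous Time

The plant studied in [8] is

$$
\dot x=A(y)x+\beta(y,u)+\delta,\qquad y=Cx, \tag{10}
$$

with $A$ and $\beta$ locally Lipschitz. Let $u$ be a fixed bounded piecewise continuous input. Let $\delta$ be measurable with values in a constant box $\Delta$ with nonempty interior. Absorbing its center into $\beta$, write $\Delta=[-\overline\delta,\overline\delta]$.

The set $X(t)$ now consists of the final states of admissible solutions which start in $X_{\rm in}$ and reproduce $y$ on $[0,t]$. For $X_s(t)$, solutions start anywhere at time $s$ and reproduce $y$ on $[s,t]$. Assume the following.

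**(C1)** All admissible solutions starting in $X_{\rm in}$ remain in one compact set.

**(C2)** For every Lipschitz path $\omega$ on any interval of positive length, $\dot e=A(\omega)e$ and $Ce\equiv0$ imply $e\equiv0$.

**(C3)** The disturbance is random. For each step function $\delta^\circ:[0,1]\to\Delta$ and each $\epsilon>0$, the following event has conditional probability, given the past up to $s$, at least a positive constant independent of $s$: $|\delta(s+t)-\delta^\circ(t)|\le\epsilon$ for all $t\in[\epsilon,1]$ at distance more than $\epsilon$ from the jumps of $\delta^\circ$.

Condition (C2) is instantaneous observability. It holds for constant observable pairs. It also holds if $C=[1\ 0\ \cdots\ 0]$ and $A(\omega)$ is lower Hessenberg with a nowhere vanishing superdiagonal. Condition (C3) holds, for instance, if $\delta$ is redrawn uniformly from $\Delta$ at the times of a Poisson process.

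**Theorem 6.** *Under (C1)–(C3), there is $q\in(0,1)$ such that plant (10) satisfies*
$$
\mathbb P\big(X(t)\ne X_{t-T}(t)\big)\le(1-q)^{\lfloor T/2\rfloor},\qquad t\ge T\ge0 .
$$

Here the functional to be maximized depends on the output, which in turn depends on the disturbance. A fixed point argument resolves this circularity.

*Proof.* As in Section 3.3, it suffices to show that, given the past up to $s-1$, the equality $X(s+1)=X_{s-1}(s+1)$ has probability at least a constant $q>0$. Count time from $s$. A pair is now silent along $\omega$ if $\dot e=A(\omega)e+\eta$ and $Ce=0$.

By (C1), a constant $\Lambda$ bounds $|y|$ and $|\dot y|$ for all admissible solutions from $X_{\rm in}$. Put
$$
a=\max_{|\omega|\le\Lambda}\|A(\omega)\|,\qquad\rho=\tfrac12\min_i\overline\delta_i,\qquad r=\frac{\rho}{2+a}.
$$
Choose $\tau\in(0,1]$ with $\exp(a)\,\tau\operatorname{diam}\Delta\le r/2$. Let $\mathcal Y$ be the set of paths on $[0,\tau]$ whose magnitude and Lipschitz constant are at most $\Lambda$. It is convex and compact in the supremum norm.

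*Step 1: the calm period.* Suppose that $|\delta|\le\rho$ on $[-1/2,0]$. By (C3), this has conditional probability at least a constant $q_1>0$. For $\xi\in\ker C$ with $|\xi|\le r$, define
$$\tilde e(t)=(1+2t)\xi,\qquad\tilde\eta=2\xi-A(y)\tilde e .$$
This pair is silent on $[-1/2,0]$, and $|\tilde\eta|\le\rho$. It connects the true trajectory admissibly to $x(0)+\xi$. It therefore remains to force $|e(0)|\le r$ for every consistent pair $(x+e,\delta+\eta)$ on $[0,\tau]$.

*Step 2: the extreme period.* For $\omega\in\mathcal Y$, condition (C2) makes the adjoint system $\dot\psi=-A(\omega)^T\psi+C^T\mu$ controllable on every subinterval. Minimum-energy inputs on the two halves of $[0,\tau]$ give a solution $\psi_\omega$ with
$$
\psi_\omega(0)=\psi_\omega(\tau)=0,\qquad\psi_\omega(\tau/2)=\mathbf 1 .
$$
The Gramians are continuous in $\omega$ and invertible on the compact set $\mathcal Y$. Hence $\omega\mapsto\psi_\omega$ is uniformly continuous, and $\dot\psi_\omega$ is uniformly bounded. There is thus an interval $I=[\tau/2,\tau/2+\tau']\subset[0,\tau]$, with $\tau'>0$, on which $\psi_\omega\ge\mathbf 1/2$ for all $\omega$.

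Every silent pair along $\omega$ satisfies

$$
\int_0^\tau\psi_\omega^T\eta\,dt=0,\qquad|e(\tau/2)|\le c\int_I|\eta|\,dt, \tag{11}
$$

with $c>0$ independent of $\omega$. The identity follows by differentiating $\psi_\omega^Te$. The inequality follows from variation of constants and the uniform positive definiteness of the observability Gramian on $I$.

Define $\gamma=r\exp(-a)/(8c)$ and
$$
\Gamma(\delta,\omega)=\int_0^\tau\sum_i\big(|\psi_{\omega,i}|\,\overline\delta_i-\psi_{\omega,i}\,\delta_i\big)\,dt .
$$
Each summand is nonnegative. Suppose that $\Gamma(\delta,y)\le\gamma$. By (11), every consistent disturbance $\delta'=\delta+\eta$ satisfies the same inequality. Since $|\eta_i|\le(\overline\delta_i-\delta_i)+(\overline\delta_i-\delta'_i)$, we obtain $\int_I|\eta|\,dt\le4\gamma$. Then (11) and Gronwall's inequality give
$$
|e(0)|\le\exp(a)\,(4c\gamma+\tau\operatorname{diam}\Delta)\le r .
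$$

*Step 3: the probability of the extreme period.* Fix the past up to time $0$. Let $Y(\delta)\in\mathcal Y$ be the output produced by a disturbance $\delta$ on $[0,\tau]$, and put $\|\delta\|_*=\max_{t\le\tau}|\int_0^t\delta|$. By (C1) and Gronwall's inequality, $Y$ is Lipschitz from $\|\cdot\|_*$ to the supremum norm, with a constant independent of the past and of $s$.

For $\sigma>0$, define $\delta^\omega_i=\overline\delta_i\operatorname{sat}(\psi_{\omega,i}/\sigma)$, where sat clips to $[-1,1]$. The map $\omega\mapsto Y(\delta^\omega)$ is continuous from $\mathcal Y$ to itself, so it has a fixed point $\omega$ by Schauder's theorem. For $\sigma=\gamma/(2\sum_i\overline\delta_i)$,
$$
\Gamma(\delta^\omega,Y(\delta^\omega))=\Gamma(\delta^\omega,\omega)\le\tau\sigma\sum_i\overline\delta_i\le\gamma/2 .
$$
The function $\Gamma$ is uniformly continuous in $\omega$. Integration by parts shows that it is uniformly Lipschitz in $\delta$ for $\|\cdot\|_*$. Hence there is $\epsilon>0$, independent of the past and of $s$, such that
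$$\|\delta-\delta^\omega\|_*\le2\epsilon\ \Rightarrow\ \Gamma(\delta,Y(\delta))\le\gamma .$$

Averaging over a fine time grid and rounding the values gives finitely many step functions which are $\epsilon$-dense among all admissible disturbances for $\|\cdot\|_*$. By (C3), the true disturbance is within $\epsilon$ of any prescribed one of them with conditional probability at least a constant $q_2>0$. Whatever the past is, one of them is within $\epsilon$ of $\delta^\omega$. The claim follows with any $q\in(0,1)$ not exceeding $q_1q_2$. ∎

## 5 Examples

### 5.1 Exact Forgetting in the Example of [8]

The simulation in [8] uses (10) with $y=(x_1,x_2)$, a constant matrix $A\in\mathbb R^{3\times3}$ with $A_{23}=0.8$, and
$$
\delta_2(t)=\frac{4\sin t}{1+t},\qquad\overline\delta_2(t)=-\underline\delta_2(t)=\frac4{1+t}.
$$
This disturbance is deterministic and its bounds vary, so Theorem 6 does not apply. Forgetting can nevertheless be checked directly.

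A silent pair has $e_1=e_2=0$ and $\eta_2=-0.8e_3$. Consistency gives $|\delta_2-0.8e_3|\le\overline\delta_2$ almost everywhere, hence everywhere by continuity. Thus $e_3\ge0$ when $\sin t=1$, and $e_3\le0$ when $\sin t=-1$. Every consistent trajectory therefore meets the true one in each closed interval of length $2\pi$, and can be joined there to the true past. Consequently,
$$X(t)=X_{t-2\pi}(t)\qquad\forall t\ge2\pi .$$

### 5.2 A Plant Requiring Logarithmic Dimension

Let $\theta=\sqrt2\,\pi$ and $v=[1\ 0]^T$. Consider

$$
x(t+1)=\frac12\begin{bmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{bmatrix}x(t)+v\delta_1(t),\qquad y_1=\delta_1+\delta_2,\qquad y_2=\frac{x_1}8+\delta_3, \tag{12}
$$

with $\Delta=[-1,1]^3$ and $X_{\rm in}=\{0\}$. The plant is observable and $(A,v)$ is controllable, so (A1) and (A2) hold.

Call a step *quiet* if $0<y_1<2$ and $|y_2|\le3/4$. All reachable states satisfy $|x|\le2$, so $y_2$ excludes none of them in a quiet step. In such a step,

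$$
X(t+1)=AX(t)+v\,[y_1(t)-1,\,1]. \tag{13}
$$

For the constant disturbance $(1/2,0,0)$, every step is quiet, and $X(t)$ is a polygon with $2t$ edges for $t\ge2$. Hence randomness cannot simply be dropped from Remark 2.

**Proposition 7.** *Let the disturbances in (12) be independent and uniform on $\Delta$. Consider an observer*
$$
\zeta(t+1)=f_t(\zeta(t),y(t))\in\mathbb R^N,\qquad\overline x_1(t)=h_t(\zeta(t)),
$$
*with a fixed initial state and locally Lipschitz $f_t,h_t$. If $\mathbb P(\overline x_1(t)\ne\overline x_1^*(t))\le\varepsilon$ for all large $t$, then $\varepsilon\ge\exp(-170(N+1))$.*

*Proof.* Put $\nu=N+1$, $\ell=160\nu$ and $a_k=v^TA^kv=2^{-k}\cos k\theta$. We first show that the matrix
$$H=(a^-_{i+j})_{0\le j<\ell,\ 0\le i<\nu}$$
has rank $\nu$. If $Hc=0$, then the function
$$
G(\varphi)=\sum_{i<\nu}c_i2^{-i}\big(\cos(\varphi+i\theta)\big)^-
$$
vanishes at $\varphi=j\theta$ for $0\le j<\ell$.

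Since $|2k^2-l^2|\ge1$ for positive integers $k,l$, the distance of $k\sqrt2$ from the integers is at least $1/(4k)$. The corners of the summands of $G$ are therefore distinct. They divide the circle into arcs of length between $\pi/(4\nu)$ and $\pi$.

Dirichlet's approximation theorem gives coprime integers $k,l$ with $1\le k\le\ell$ and $|k/\sqrt2-l|<1/\ell$. The preceding estimate forces $k>\ell/8$. For $0\le j<k$, the numbers $j/\sqrt2$ are within $1/\ell$ of $jl/k$, and the latter run through all multiples of $1/k$ modulo one. Hence each open arc of length $20\pi/\ell=\pi/(8\nu)$ contains a point $j\theta$ with $0\le j<\ell$.

Between consecutive corners, $G$ is thus a linear combination of $\cos\varphi$ and $\sin\varphi$ with two zeros less than $\pi$ apart. So $G\equiv0$. Since the corners are distinct, $c=0$.

Fix a large $t$, and let $Q$ be the event that all steps in $[t-\nu,t+\ell)$ are quiet. Each step is quiet with conditional probability $3/8$, so $\mathbb P(Q)=(3/8)^{161\nu}$. Put $w_i=y_1(t-1-i)$ for $0\le i<\nu$. On $Q$, equation (13) gives
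$$
\big(\overline x_1^*(t+j)\big)_{0\le j<\ell}=-Hw+\chi,
$$
where $\chi$ depends only on the other measurement components.

Fix those components. If the observer is exact at all these $\ell$ times, a left inverse of $H$ expresses $w\in\mathbb R^{N+1}$ as a locally Lipschitz function of $\zeta(t)\in\mathbb R^N$. The image of such a function has Lebesgue measure zero. Because of $\delta_2$ and $\delta_3$, the measurement record has a density. By Fubini's theorem, almost surely on $Q$ the observer is inexact at one of the $\ell$ times. Therefore
$$160\nu\,\varepsilon\ge(3/8)^{161\nu},$$
which implies the claim. ∎

For (12), the least dimension of a locally Lipschitz observer which is tightest with probability at least $1-\varepsilon$ at each large time is therefore $\Theta(\log(1/\varepsilon))$. No such observer of fixed dimension is always tightest, although the resetting observer is always tightest with bounded expected memory.

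## 6 Conclusions

Under random disturbances of full support, plant (1) forgets its past exactly when (A1) and (A2) hold, and neither assumption can be removed. The tightest intervals can then be produced on every trajectory with bounded expected memory. For polytopic disturbance sets, an observer of minimal error dynamics attains them with probability arbitrarily close to one.

The constant $q$ can be very small, and no polynomial dependence on the order of the plant is claimed. In continuous time, Theorem 6 bounds the length of the record which must be kept, but it does not give a finite-dimensional realization.
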